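# DETERMINANTAL LIMIT LAWS IN OPTIMIZATION OF DISCRETIZED OBSTACLE PROBLEMS WITH A REGULAR FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

The obstacle problem for the Laplacian in a convex domain, with finitely many controls entering the load affinely, is discretized by linear finite elements that satisfy the maximum principle and a generic transversality condition. A random linear term is added to the cost. Near controls with a regular free boundary, we find the limits under mesh refinement of the expected numbers of Clarke stationary points and of local minimizers, together with the positions of their semi-active nodes. The limits do not depend on the meshes. For a convex integrand, a nondegenerate minimizer splits on average into $\det(H+H_-)/\det H$ discrete local minimizers, where $H$ is the Hessian of the cost and $H_-$ is an explicit integral over the free boundary. If, moreover, the adjoint state has a nonnegative inward normal derivative there, the discrete minimizer is locally unique with probability tending to one. Its semi-active nodes then converge in law to a point process which, given the linear term, is determinantal.

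## 1. FORMULATION OF THE PROBLEM AND KNOWN RESULTS

This paper concerns the nonsmoothness of a discretized optimal control problem at its own solutions. We ask how often a minimizer lies on a kink of the cost function, which constraints cause the kink, and how many stationary points the discretization creates. The number $m\ge1$ of controls is fixed, while the number of state variables tends to infinity.

We suppose:

(1) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded convex domain; $\psi,f_0,\dots,f_m\in C^\infty(\overline\Omega)$ with $\psi<0$ on $\partial\Omega$; the function $j(x,u,y)$ and its derivatives in $(u,y)$ up to the second order are continuous on $\overline\Omega\times\mathbb R^m\times\mathbb R$.

Put $\mathbf f=(f_1,\dots,f_m)^{\mathrm T}$, $f(u)=f_0+\langle u,\mathbf f\rangle$, $a(y,w)=\int_\Omega\nabla y\cdot\nabla w$, and $K=\{y\in H^1_0(\Omega);\ y\ge\psi\}$. The state is given by the variational inequality

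$$(\mathrm P_u)\qquad y(u)\in K,\qquad a(y(u),w-y(u))\ge\int_\Omega f(u)\,(w-y(u))\quad\forall w\in K .$$

For $v\in\mathbb R^m$ we consider the problem

$$(\mathscr P^v)\qquad\text{minimize } J(u)-\langle v,u\rangle,\qquad J(u)=\int_\Omega j(x,u,y(u)(x))\,dx .$$

The vector $v$ will be random. If the cost contains a term $|u-u_d|^2$, this amounts to choosing $u_d$ at random.

Let $h$ run through a sequence tending to zero. Take shape-regular simplicial meshes of size at most $h$ on polyhedra $\Omega_h\subset\Omega$ which eventually contain every compact subset of $\Omega$. Denote by $e_i$ the hat function of a node $i$, by $X_h\subset H^1_0(\Omega)$ the span of the hat functions of the interior nodes, and by $\pi_h$ the nodal interpolation. We suppose the usual condition for the discrete maximum principle:

(2) $a(e_i,e_l)\le0$ for every interior node $i$ and every node $l\ne i$.

It holds, e.g., for non-obtuse simplices. The discrete state $y_h(u)$ solves $(\mathrm P_u)$ with $K$ replaced by $\{y\in X_h;\ y(i)\ge\psi(i)\text{ at all interior nodes}\}$ and with the load $f(u)+\varepsilon_h$. Here $\varepsilon_h\in X_h$ and $\|\varepsilon_h\|_\infty\to0$. Replacing $y$ by $y_h$ in $J$ gives a locally Lipschitz function $J_h$. With $\partial$ denoting Clarke's generalized gradient, we put

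$$\mathrm{St}_h(v)=\{u;\ v\in\partial J_h(u)\},\qquad \mathrm{Min}_h(v)=\{\text{local minimizers of }J_h-\langle v,\cdot\rangle\}.$$

The multiplier of an interior node is $\lambda_i(u)=a(y_h(u),e_i)-\int(f(u)+\varepsilon_h)e_i\ge0$. As in Roubíček [17], the interior nodes are divided into the non-active set $I_n(u)$, where $y_h(u)>\psi$, the strongly active set $I_a(u)$, where $\lambda_i(u)>0$, and the remaining semi-active (or biactive) set $I_0(u)$.

For a set $I$ of interior nodes let $X_I=\{w\in X_h;\ w=0\text{ on }I\}$. Let $y_I(u)\in X_h$ equal $\psi$ on $I$ and satisfy the discrete equation at the other interior nodes. The map $y_I$ is affine. We denote its derivative by $Y_I\in X_I^m$ and the corresponding cost, a $C^2$-function, by $J_I$. Our last assumption is:

(3) for every $u$ and $I=I_a(u)\cup I_0(u)$, the multipliers of $y_I$ at the nodes of $I_0(u)$, as affine functions of the control, have linearly independent gradients.

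This is a part of the Ψ-transversality of [17]. By [17; Theorem 3.2] it holds for almost every $\varepsilon_h\in X_h$, which is the only reason for introducing $\varepsilon_h$. It leads to Roubíček's formula

$$\partial J_h(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I_a(u)\subset I\subset I_a(u)\cup I_0(u)\},\tag{4}$$

which supplies the subgradients for a bundle method; see also [8], [15].

Under (3), the set $I_0(u)$ is empty for almost every $u$. In [17] it is argued heuristically that it should nevertheless often be nonempty at a minimizer. To our knowledge, this frequency has not been determined. For a fixed finite-dimensional problem, Jongen, Rückmann and Shikhman [11] describe the generic types of stationary points, but not how often they occur. Meyer and Thoma [13] give finite element error estimates, and Christof and Wachsmuth [3] give second-order conditions for the continuous problem. These results do not count the discrete solutions.

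There is even a reason to expect the phenomenon to disappear as $h\to0$: under strict complementarity the continuous state operator is differentiable (Mignot [14], see also [16]). We shall see that it does not disappear, even when the free boundary is smooth.

Let $C(u)=\{y(u)=\psi\}$, $N(u)=\Omega\setminus C(u)$, $\Gamma(u)=\partial C(u)$, and $\lambda(u)=-\Delta\psi-f(u)$. Then $-\Delta y(u)=f(u)+\lambda(u)1_{C(u)}$, and $y(u)$ is Lipschitz because $\Omega$ is convex. We call $u$ *regular* if $\lambda(u)>0$ on $C(u)$ and $C(u)$ is the closure of an open set with a $C^\infty$ boundary. The set of regular controls will be denoted by $U$.

For $u\in U$ define the linearized state $Y\in H_0^1(N(u))^m$ and the adjoint state $p\in H^1_0(N(u))$ by $-\Delta Y=\mathbf f$ and $-\Delta p=j_y(\cdot,u,y(u))$ in $N(u)$, and extend them by zero. Let $\nu$ be the unit normal of $\Gamma(u)$ pointing into $N(u)$. On $\Gamma(u)$ put

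$$b=\partial_\nu Y\in\mathbb R^m,\qquad \omega=\partial_\nu p/\lambda ,\tag{5}$$

and define the matrices

$$H_0=\int_\Omega\big(j_{uu}+j_{uy}Y^{\mathrm T}+Yj_{uy}^{\mathrm T}+j_{yy}YY^{\mathrm T}\big)dx,\qquad H_\pm=\int_{\Gamma(u)}\omega^\pm\,bb^{\mathrm T}ds ,\tag{6}$$

where $\omega^\pm=\max(\pm\omega,0)$. The matrix $H_0$ is the Hessian computed with the contact set frozen. It is positive semidefinite if $j$ is convex in $(u,y)$. The true Hessian is

$$H:=\mathrm D^2J=H_0+H_+-H_- .\tag{7}$$

Our main result, Theorem 4.1, gives the limiting intensity in $U$ of stationary points and of local minimizers, each marked by its semi-active nodes. It needs no convexity or sign condition. Near a regular minimizer at which $H$ is positive definite, and where $H_0$ is positive semidefinite, it has two consequences.

i) The expected numbers of discrete local minimizers and stationary points tend, respectively, to the expectations of

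$$\frac{\det(H+H_-)}{\det H}\qquad\text{and}\qquad\frac{\det(H+2H_-)}{\det H}.\tag{8}$$

Thus, where $H_-\neq0$, no refinement reduces the mean number of local minimizers to one.

ii) If $\omega\ge0$, the semi-active nodes of the discrete minimizer converge in law to a point process on the free boundary which, given $v$, is determinantal. Given $v$, it is empty with probability $\det H_0/\det H$.

Several tools are known. We count by the area formula, as in the Kac–Rice method [1]. We use the pointwise convexity of the state in the control, exploited for another purpose in [4], and the weak continuity of Hessian measures of convex functions [6]. The new steps are to recover the position of a semi-active node from a discrete Poisson kernel, and to show by mixed volumes that different semi-active nodes decouple. No information on the distribution of nodes near the free boundary is needed.

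Section 2 gives an exact counting formula on a fixed mesh. Section 3 relates its ingredients to the free boundary, and Section 4 contains the limit laws.

## 2. STATIONARY POINTS ON A FIXED MESH

We begin with a heuristic explanation for $m=1$ and $H_0>0$. The derivative of $J_h$ grows with slope about $H_0$ and makes a small jump whenever a node changes its status. Per unit length of $u$, the upward jumps should add up to $H_+$ and the downward jumps to $H_-$. A random level $v$ is then crossed upwards $(H_0+H_+)/H$ times on average. For $m>1$ the kinks intersect, and the length of a jump must be replaced by the volume of a polytope.

Fix $h$ and $u$, and put $S=I_0(u)$, $k=\operatorname{card}S$, $I=I_a(u)\cup S$. We number the elements of $S$ by $1,\dots,k$. Recall that a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence, by (2), for $i\in S$ there is a unique $g_i\in X_{I\setminus\{i\}}$ which is $a$-orthogonal to $X_I$ and has $\int g_i=1$. It satisfies

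$$g_i\ge0,\qquad g_i(i)>0,\qquad a(g_i,e_l)\le0\quad\text{for all interior nodes }l\ne i .\tag{9}$$

We also regard $g_i$ as a probability measure on $\overline\Omega$ and write $\langle r,g\rangle=\int r\,dg$.

Define the $k\times k$ matrix $M$, the $k\times m$ matrix $L$ with rows $L_i$, and the vector $q\in\mathbb R^k$ by

$$M_{il}=a(g_i,g_l),\qquad L_i=\langle\mathbf f,g_i\rangle^{\mathrm T},\qquad q_i=\langle j_y(\cdot,u,y_h(u)),g_i\rangle .$$

The matrix $M$ is symmetric positive definite, and $M_{il}=g_l(l)\,a(g_i,e_l)\le0$ for $i\neq l$. For $t\in\mathbb R^k$ let $\xi(t)$ be the unique solution of

$$\xi\ge0,\qquad M\xi-t\ge0,\qquad\langle\xi,M\xi-t\rangle=0 .$$

We claim that, for $u'$ near $u$,

$$y_h(u')=y_I(u')+\sum_{i\in S}\xi_i\big(L(u'-u)\big)\,g_i .\tag{10}$$

Indeed, strongly active and non-active nodes keep their status, so $y_h(u')-y_I(u')=\sum\xi_ig_i$ with some $\xi\ge0$. Testing with $g_i$ gives

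$$g_i(i)\,\lambda_i(u')=(M\xi)_i+\Big[a(y_I(u'),g_i)-\int(f(u')+\varepsilon_h)g_i\Big].$$

The bracket is affine in $u'$ and vanishes at $u$. Its derivative is $-L_i$, since $a(Y_I,g_i)=0$. The complementarity conditions now give (10). We also see that (3) means $\operatorname{rank}L=k$.

For $E\subset S$ let $M^E$ be the inverse of the principal submatrix $M_{EE}$, completed by zeros to a $k\times k$ matrix. Then $\xi(t)=M^Et$ on the cone of all $t=M\xi-\eta$ with $\xi\ge0$ supported in $E$ and $\eta\ge0$ supported in $S\setminus E$. These cones have nonempty interiors and cover $\mathbb R^k$. For every $t$ and $E$ we have $M_{EE}\,\xi_E(t)\ge t_E$, and therefore $\xi(t)\ge M^Et$. Thus $\xi(t)=\max_EM^Et$ componentwise. By (9) and (10), $u\mapsto y_h(u)(x)$ is locally convex, hence convex.

**Definition 2.1.** For $q\in\mathbb R^k$ we put

$$Z(q)=\operatorname{co}\{M^Eq;\ E\subset S\},\qquad Z^+(q)=\{\zeta\in\mathbb R^k;\ \zeta\ge0,\ M\zeta\le q\},\tag{11}$$

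and denote their volumes by $|Z(q)|$, $|Z^+(q)|$. Further, $[L]=(\det LL^{\mathrm T})^{1/2}$. For a symmetric matrix $A$ and a subspace $T$, $\det(A|T)$ is the determinant of the quadratic form $A$ in an orthonormal basis of $T$. The number $\det^+(A|T)$ equals $\det(A|T)$ if this form is positive definite, and zero otherwise. Determinants and volumes in dimension zero equal one.

Note that $\det^+(A|T)$ is continuous in $A$ and $T$.

**Theorem 2.1.** Let (1)–(3) hold. The set $\Sigma_h^k=\{u;\ \operatorname{card}I_0(u)=k\}$ is empty for $k>m$. For $k\le m$ it is a finite union of relatively open polyhedra of dimension $m-k$, and for every bounded Borel function $\varphi$ with bounded support

$$\int_{\mathbb R^m}\sum_{u\in\Sigma^k_h\cap\mathrm{St}_h(v)}\varphi(u)\,dv=\int_{\Sigma_h^k}\varphi\;\big|\det(\mathrm D^2J_I|\ker L)\big|\;[L]\;|Z(q)|\;d\mathcal H^{m-k}.\tag{12}$$

The same holds with $\mathrm{St}_h$, $|\det|$, $Z$ replaced by $\mathrm{Min}_h$, $\det^+$, $Z^+$.

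*Proof.* Let $\Sigma$ be a nonempty set of all controls with given $I_a$ and $I_0=S$. It is defined by strict affine inequalities and by $k$ affine equations with the matrix $L$. This proves the first assertions. On $\Sigma$ the objects $I,g_i,M,L$ are constant.

Let $u\in\Sigma$. Since $L$ is surjective, (10) shows that near $u$ the function $J_h$ coincides with the functions $J_{I\setminus E}$, $E\subset S$, on cones with vertex $u$ and nonempty interiors. Their gradients at $u$ are $\mathrm DJ_I(u)+L^{\mathrm T}M^Eq$. So (4) holds and reads

$$\partial J_h(u)=\mathrm DJ_I(u)+L^{\mathrm T}Z(q).$$

Consider the $C^1$-map $(u,\zeta)\mapsto v=\mathrm DJ_I(u)+L^{\mathrm T}\zeta$ on $\Sigma\times\mathbb R^k$. It is injective in $\zeta$. Its derivative is block triangular with respect to $\mathbb R^m=\ker L\oplus(\ker L)^\perp$, so its Jacobian is $|\det(\mathrm D^2J_I|\ker L)|\,[L]$. The area formula on $\{\zeta\in Z(q)\}$, summed over all $\Sigma$, gives (12).

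Now let $v=\mathrm DJ_I(u)+L^{\mathrm T}\zeta$. For small $w\in\mathbb R^m$ put $\xi=\xi(Lw)$ and $\eta=M\xi-Lw$. By (10),

$$J_h(u+w)-J_h(u)-\langle v,w\rangle=\langle q-M\zeta,\xi\rangle+\langle\zeta,\eta\rangle+\tfrac12\langle \mathrm D^2J_I(u)w,w\rangle+O(|w||Lw|)+o(|w|^2).$$

Every small complementary pair $(\xi,\eta)$ occurs. Hence a local minimizer must have $\zeta\in Z^+(q)$ and $\mathrm D^2J_I(u)$ positive semidefinite on $\ker L$.

Conversely, if $\zeta>0$ and $M\zeta<q$, the first two terms are at least $c|Lw|$ with $c>0$. Then $u$ is a local minimizer as soon as $\mathrm D^2J_I(u)$ is positive definite on $\ker L$. The necessary and the sufficient conditions differ only on a null set of pairs $(u,\zeta)$ and where the Jacobian vanishes. The area formula therefore gives the last assertion. □

We need to know when the polytopes (11) are nearly boxes. Let $Z_i$ be the polytope $Z(q)$ for the $i$th unit vector $q$. It contains zero, and its support function is $\xi_i$. For $q\ge0$ the support function of $Z(q)$ is $\langle q,\xi\rangle$, so $Z(q)=\sum q_iZ_i$. By Minkowski's theorem,

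$$|Z(q)|=\sum_{(i_1,\dots,i_k)\in S^k}V(Z_{i_1},\dots,Z_{i_k})\,q_{i_1}\cdots q_{i_k}\qquad(q\ge0).\tag{13}$$

The mixed volume $V$ is nonnegative and symmetric. In each argument it is translation invariant, positively homogeneous and monotone [19; Chap. 5]. With $\mathbf 1=(1,\dots,1)$, the number

$$\vartheta=1-k!\,V(Z_1,\dots,Z_k)/|Z(\mathbf 1)|\in[0,1]$$

is the share of $|Z(\mathbf 1)|$ contributed by tuples with a repeated index.

**Lemma 2.1.** Let $|q_i|\le c$ for all $i$. Then $|Z^+(q)|\le|Z(q)|\le(4c)^k|Z(\mathbf 1)|$. As $\vartheta\to0$,

$$\frac{|Z(q)|}{|Z(\mathbf 1)|}-\prod_i|q_i|\to0,\qquad\frac{|Z^+(q)|}{|Z(\mathbf 1)|}-\prod_iq_i^+\to0,$$

uniformly in $M$ and $q$.

*Proof.* If $\zeta\in Z^+(q)$, then $\langle\zeta,t\rangle\le\langle q,\xi(t)\rangle\le\max_E\langle M^Eq,t\rangle$ for all $t$. Hence $Z^+(q)\subset Z(q)$. Moreover,

$$Z(q)\subset Z(q^+)-Z(q^-)\subset c\,(Z(\mathbf 1)-Z(\mathbf 1)).$$

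The Rogers–Shephard inequality $|Z-Z|\le\binom{2k}{k}|Z|$ for convex bodies in $\mathbb R^k$ (see [19]) gives the first assertion.

Let $M_0$ be the diagonal part of $M$ and write $M=(\mathrm{Id}-P)M_0$. Thus $P_{ii}=0$ and $P_{il}=-M_{il}/M_{ll}\ge0$ for $i\ne l$. The inequality $(M\xi)_l\ge t_l$ implies $\xi_l(t)\ge t_l/M_{ll}+P_{il}\,\xi_i(t)$. So $Z_l$ contains a translate of $P_{il}Z_i$. Replacing $Z_i$ by $Z_l$ in $V(Z_1,\dots,Z_k)$ therefore gives a term with a repeated index which is at least $P_{il}V(Z_1,\dots,Z_k)$. Consequently $\vartheta\ge P_{il}(1-\vartheta)/k!$, and $P\to0$ as $\vartheta\to0$.

The set $M_0Z(q)$ is the convex hull of the vectors $(\mathrm{Id}-P_{EE})^{-1}q_E$, completed by zeros. These approach the vertices of the box with opposite corners $0$ and $q$. The set

$$M_0Z^+(q)=\{\zeta\ge0;\ \zeta\le q+P\zeta\}$$

contains $\{0\le\zeta\le q\}$. If the row sums of $P$ are at most $\epsilon\le\frac12$, it is contained in $\{0\le\zeta\le q+2c\epsilon\mathbf 1\}$. Since $M_0$ does not change ratios of volumes, both limits follow. □

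## 3. BEHAVIOUR NEAR THE FREE BOUNDARY

We first recall the facts to be used. The set $U$ is open, and the smooth domain $C(u)$ depends continuously on $u\in U$ in every $C^n$-topology. This is the stability of regular free boundaries. It goes back to Schaeffer [18] and follows from the uniform estimates of Caffarelli [2] and of Kinderlehrer and Nirenberg [12]; see also [20]. For $u\in U$ the critical cone in Mignot's theorem [14] is the subspace $H^1_0(N(u))$, so the Gâteaux derivative of $y(u)$ is $Y(u)$.

Let $\Pi_u(x,s)$, $x\in N(u)$, $s\in\Gamma(u)$, be the Poisson kernel of $N(u)$. If $w\in H^1_0(N(u))$ and $-\Delta w=r$ is bounded, then

$$\partial_\nu w(s)=\int_{N(u)}\Pi_u(x,s)\,r(x)\,dx .\tag{14}$$

Denote by $T_u$ the solution for $r=1$, and put $\beta=\partial_\nu T_u>0$. Then

$$\kappa_{u,s}=\Pi_u(x,s)\,dx/\beta(s)$$

is a probability measure on $N(u)$.

We also use the theorem of Hunt and Wheeden [10]. It says that, in a bounded Lipschitz domain, the positive harmonic functions which vanish continuously at all boundary points except a given one are proportional to each other.

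The first lemma is a variational formula of Hadamard's type; cf. [20].

**Lemma 3.1.** Let (1) hold. Then $J\in C^2(U)$ and (7) is valid.

*Proof.* Fix $u_0\in U$, and let $\Gamma,\nu,\lambda,b$ refer to $u_0$. For $u=u_0+\dot u$ near $u_0$ write $\Gamma(u)=\{s+\rho_u(s)\nu(s);\ s\in\Gamma\}$. The gap $w(u)=y(u)-\psi$ satisfies $\Delta w=\lambda(u)$ in $N(u)$ and $\nabla w=0$ on $\Gamma(u)$. By the stability and the Schauder estimates, as $\dot u\to0$ and $\tau\to0$,

$$\begin{aligned}\partial_\tau w(u)(s+\tau\nu)&=(\lambda(s)+o(1))\,(\tau-\rho_u(s))^+,\\ Y(u)(s+\tau\nu)&=(b(s)+o(1))\,(\tau-\rho_u(s))^+,\end{aligned}\tag{15}$$

uniformly in $s$. Also $\partial_\tau Y(u)(s+\tau\nu)=b(s)+o(1)$ for $\tau>\rho_u(s)$. Further,

$$w(u)-w(u_0)=\int_0^1\langle Y(u_0+t\dot u),\dot u\rangle\,dt .\tag{16}$$

Near $\Gamma$ the right-hand side has a Lipschitz constant $O(|\dot u|)$. Taking $\tau=\rho_u(s)^+$ in (15), we get $\rho_u=O(|\dot u|)$.

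Now take $\tau=c|\dot u|$ with $c$ so large that the surface $\{s+\tau\nu\}$ lies in all the sets $N(u_0+t\dot u)$, $0\le t\le1$. Differentiating (16) in $\tau$ and using (15) gives $-\lambda\rho_u=\langle b,\dot u\rangle+o(|\dot u|)$. Hence, on this surface,

$$Y(u)-Y(u_0)=\lambda^{-1}bb^{\mathrm T}\dot u+o(|\dot u|).$$

In the part of $N(u_0)$ beyond the surface, this difference is harmonic, and it vanishes on $\partial\Omega$. In the layer $\operatorname{dist}(\cdot,\Gamma)\le\tau$ it is $O(|\dot u|)$, and elsewhere it is zero. By the maximum principle, $Y$ is differentiable at $u_0$ as a map into $L^1(\Omega)^m$. Its derivative is $\int_\Gamma\Pi_{u_0}(\cdot,s)\lambda^{-1}bb^{\mathrm T}ds$, extended by zero.

It remains to differentiate $\mathrm DJ=\int(j_u+j_yY)$ and to use (14). This gives (7), whose right-hand side is continuous in $u$. □

The next lemma uses standard arguments of the Mosco type; cf. [7], [16].

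**Lemma 3.2.** Let (1) and (2) hold, and let $u_h\to u$.

(i) $y_h(u_h)\to y(u)$ in $H^1_0(\Omega)$ and uniformly.

(ii) If $u\in U$, and $w_h\in X_{I_a(u_h)}$ converge weakly in $H^1_0(\Omega)$ to $w$, then $w=0$ a.e. on $C(u)$.

(iii) If $u\in U$ and $I_a(u_h)\subset I_h\subset I_a(u_h)\cup I_0(u_h)$, then $Y_{I_h}\to Y(u)$ in $L^2(\Omega)^m$.

*Proof.* (i) The convergence in $H^1_0$ is classical [7], because $K\cap C_c^\infty(\Omega)$ is dense in $K$. By (2), for $w\in X_h$, $t\ge0$ and $w_t=\pi_h(w-t)^+$ we have

$$a(w_t,w_t)\le a(w,w_t).\tag{17}$$

Stampacchia's truncation argument then yields the estimate of Ciarlet and Raviart [5]: for $n>d$, the Galerkin solution with a right-hand side $G$ satisfies $\|w\|_\infty\le c\|G\|_{W^{-1,n}(\Omega)}$. The domain enters only through its volume and the Sobolev inequality in $H^1_0(\Omega)$, so $c$ is independent of $h$.

Let $z_h$ be the Galerkin solution for $f(u_h)+\varepsilon_h+\lambda(u)1_{C(u)}$. Apply the estimate to $z_h-\pi_h\phi$, with $\phi\in C_c^\infty(\Omega)$ close to $y(u)$ in $W^{1,n}_0(\Omega)$. It follows that $z_h\to y(u)$ uniformly.

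Put $w=y_h(u_h)-z_h$, fix $t>0$, and let $h$ be small. If $w(i)>t$, then $i$ is non-active, and so $a(w,e_i)\le0$. If $w(i)<-t$, then $y(u)(i)>\psi(i)+t/2$. In that case the support of $e_i$ misses $C(u)$, and $a(w,e_i)\ge0$. Now (17), applied to $\pm w$, gives $|w|\le t$.

(ii) Put $\tilde w_h=\pi_h|w_h|\ge|w_h|$. By (2), these functions are bounded in $H^1_0$. They vanish on $I_a(u_h)$, so

$$a(y_h(u_h),\tilde w_h)=\int(f(u_h)+\varepsilon_h)\tilde w_h .$$

By (i), a weak cluster point $\tilde w\ge|w|$ satisfies $\int_{C(u)}\lambda(u)\tilde w=0$. Since $\lambda(u)>0$ there, (ii) follows.

(iii) The functions $Y_{I_h}$ are bounded in $H_0^1$. By (ii) and the smoothness of $\Gamma(u)$, their weak cluster points lie in $H^1_0(N(u))^m$. By (i), for $\phi\in C_c^\infty(N(u))$ we eventually have $\pi_h\phi\in X_{I_h}$. Thus every cluster point solves $-\Delta Y=\mathbf f$ in $N(u)$. Rellich's theorem completes the proof. □

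Since $y_I$ is affine, $\mathrm D^2J_I$ is given by the first formula in (6) with $y_I,Y_I$ in place of $y,Y$. Thus, under (1)–(3), Lemma 3.2 and (4) give

$$\|y_h(u)-y(u)\|_\infty\to0,\qquad\max_{v\in\partial J_h(u)}|v-\mathrm DJ(u)|\to0,\qquad \mathrm D^2J_I(u)\to H_0(u),\tag{18}$$

uniformly on compact subsets of $U$, where $I=I_a(u)\cup I_0(u)$.

**Lemma 3.3.** Let (1) and (2) hold. Suppose that $u_h\to u\in U$, that the nodes $i_h\in I_0(u_h)$ converge to $x$, and that the measures $g_{i_h}$ converge weakly to $g$. Then $x\in C(u)$. Either $g=\delta_x$, or $x\in\Gamma(u)$ and $g$ is a convex combination of $\delta_x$ and $\kappa_{u,x}$.

*Proof.* The first assertion follows from Lemma 3.2 (i). Take a smooth function $\chi$, $0\le\chi\le1$, vanishing near $x$. Put $n=d+2$ and $w=\pi_h(\chi^ng_{i_h})$. We show that $w$ is bounded in $H^1_0(\Omega)$.

Let $\gamma_i$, $\chi_i$, $w_i$ be the values of $g_{i_h}$, $\chi$, $w$ at an interior node $i$. Put $m_i=\int e_i$ and $h_i=m_i^{1/d}$, so that $\sum m_i\gamma_i=1$. We have the identity

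$$a(w,w)=\sum_i\chi_i^{2n}\gamma_i\,a(g_{i_h},e_i)-\frac12\sum_{i,l}a(e_i,e_l)\,\gamma_i\gamma_l\,(\chi_i^n-\chi_l^n)^2 .$$

For small $h$ the first sum is nonpositive by (9). By shape regularity, a node has a bounded number of neighbours. For neighbours $i,l$ the numbers $h_i,h_l$ are comparable, and

$$|a(e_i,e_l)|\le c\,m_ih_i^{-2},\qquad|\chi_i^n-\chi_l^n|\le c\,h_i\big(\min(\chi_i,\chi_l)+h_i\big)^{n-1}.$$

Hence

$$a(w,w)\le c\sum_im_i\chi_i^{2n-2}\gamma_i^2+c\sum_im_ih_i^{2n-2}\gamma_i^2 .$$

The last sum is at most $c\sum(m_i\gamma_i)^2\le c$. In the other sum we write $\chi_i^{2n-2}\gamma_i^2=w_i^{2-2/n}\gamma_i^{2/n}$. The Hölder and Sobolev inequalities bound it by

$$\Big(\sum_im_iw_i^{2+2/d}\Big)^{1-2/n}\le c\,\|w\|_{L^{2+2/d}}^{2-2/n}\le c\,a(w,w)^{1-1/n}.$$

Thus $a(w,w)$ is bounded.

We may choose $\chi=1$ outside an arbitrarily small neighbourhood of $x$. Hence $g=G\,dx+c_0\delta_x$, where $G\ge0$ agrees outside any neighbourhood of $x$ with a function from $H^1_0(\Omega)$. By Lemma 3.2 (ii), $G=0$ a.e. on $C(u)$. Testing $g_{i_h}$ with $\pi_h\phi$, $\phi\in C_c^\infty(N(u))$, shows that $G$ is harmonic in $N(u)$.

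The components of $N(u)$ are Lipschitz domains, so $G$ vanishes continuously on $\partial N(u)\setminus\{x\}$. If $x\notin\Gamma(u)$, then $G=0$. Otherwise $G$ is a multiple of $\Pi_u(\cdot,x)$ by the Hunt–Wheeden theorem. □

**Remark 3.1.** We do not exclude the Dirac part for an individual sequence of nodes. The next section shows that it vanishes on average. This is why no fine description of the discrete free boundary is needed.

## 4. THE LIMIT LAWS

For $s=(s_1,\dots,s_k)\in\Gamma(u)^k$ let $B=B(u,s)$ be the matrix with the rows $b(s_l)^{\mathrm T}$. Expressions containing the factor $[B]$ are understood as zero if $\operatorname{rank}B<k$. For a positive semidefinite matrix $A$ and a bounded function $c$ on $\Gamma=\Gamma(u)$,

$$\det\Big(A+\int_\Gamma c\,bb^{\mathrm T}ds\Big)=\sum_{k=0}^m\frac1{k!}\int_{\Gamma^k}[B]^2\det(A|\ker B)\prod_{l=1}^kc(s_l)\,ds .\tag{19}$$

For invertible $A$ this is the Cauchy–Binet expansion, because $[B]^2\det(A|\ker B)=\det A\cdot\det(BA^{-1}B^{\mathrm T})$. The general case follows by continuity.

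**Theorem 4.1.** Let (1)–(3) hold and $0\le k\le m$. Let $\varphi(v,u,s_1,\dots,s_k)$ be continuous on $\mathbb R^m\times\mathbb R^m\times\overline\Omega^k$, symmetric in $s_1,\dots,s_k$, and zero for $u$ outside a compact set $Q$ of regular controls. Then

$$\begin{aligned}&\lim_{h\to0}\int_{\mathbb R^m}\sum_{u\in\Sigma_h^k\cap\mathrm{St}_h(v)}\varphi(v,u,I_0(u))\,dv\\&\qquad=\frac1{k!}\int_U\int_{\Gamma(u)^k}\varphi(\mathrm DJ(u),u,s)\,[B]^2\,\big|\det(H_0|\ker B)\big|\prod_{l=1}^k|\omega(s_l)|\,ds\,du .\end{aligned}\tag{20}$$

The same holds with $\mathrm{St}_h$, $|\det|$, $|\omega|$ replaced by $\mathrm{Min}_h$, $\det^+$, $\omega^+$.

*Proof.* Let $\mathcal M$ be the compact space of probability measures on $\overline\Omega$. We introduce two measures on $U\times(\overline\Omega\times\mathcal M)^k$ which do not depend on the cost:

$$\int\Phi\,d\Lambda_h^k=\int_{U\cap\Sigma_h^k}[L]\sum_{(i_1,\dots,i_k)\in I_0(u)^k}V(Z_{i_1},\dots,Z_{i_k})\,\Phi\big(u,(i_l,g_{i_l})_{l\le k}\big)\,d\mathcal H^{m-k},$$

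$$\int\Phi\,d\Lambda^k=\frac1{k!}\int_U\int_{\Gamma(u)^k}[B]^2\prod_{l=1}^k\frac{\beta(s_l)}{\lambda(s_l)}\;\Phi\big(u,(s_l,\kappa_{u,s_l})_{l\le k}\big)\,ds\,du .$$

A point of this space will be written $(u,(x_l,\gamma_l)_{l\le k})$. Both measures are symmetric in the $k$ pairs, and for $k=0$ both are the Lebesgue measure. The first two steps show that $\Lambda_h^k\to\Lambda^k$ vaguely.

*Step 1: moments.* Let $r\ge0$ be continuous on $\overline\Omega$. The functions $\phi_h(u)=\int r\,y_h(u)$ are convex and uniformly Lipschitz. By Lemma 3.2 (i), they converge on $\mathbb R^m$ to $\phi(u)=\int r\,y(u)$.

For $\tau>0$ let $\bar u_h(v)$ be the unique stationary point of $\frac12|u|^2+\tau\phi_h(u)-\langle v,u\rangle$, and define $\bar u(v)$ in the same way from $\phi$. Then $\bar u_h(v)\to\bar u(v)$, and $|\bar u_h(v)-v|$ is uniformly bounded. For this cost we have $\mathrm D^2J_I=\mathrm{Id}$ and $q_i=\tau\langle r,g_i\rangle\ge0$. Hence (12) and (13) give, for $\chi\in C_c(U)$,

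$$\int\chi(\bar u_h(v))\,dv=\sum_{k=0}^m\tau^k\int\chi(u)\prod_{l=1}^k\langle r,\gamma_l\rangle\,d\Lambda_h^k .$$

By dominated convergence, the left-hand side tends to

$$\int\chi(\bar u(v))\,dv=\int_U\chi(u)\det(\mathrm{Id}+\tau\,\mathrm D^2\phi(u))\,du .$$

Lemma 3.1 and (14) give

$$\mathrm D^2\phi(u)=\int_{\Gamma(u)}\langle r,\kappa_{u,s}\rangle\frac\beta\lambda\,bb^{\mathrm T}ds .$$

By (19), the limit is therefore the same polynomial in $\tau$ with $\Lambda^k$ in place of $\Lambda^k_h$. This holds for all $\tau>0$, so the coefficients converge. Polarization in $r$ and multilinearity now yield

$$\int\chi(u)\prod_{l=1}^k\langle r_l,\gamma_l\rangle\,d\Lambda_h^k\to\int\chi(u)\prod_{l=1}^k\langle r_l,\gamma_l\rangle\,d\Lambda^k\tag{21}$$

for all $r_1,\dots,r_k\in C(\overline\Omega)$. In particular, the masses of $\Lambda_h^k$ over compact subsets of $U$ are bounded.

*Step 2: identification.* Let $\Lambda'$ be a vague cluster point of $\Lambda_h^k$. By (21),

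$$\int\langle R(u,\cdot),\gamma_1\otimes\dots\otimes\gamma_k\rangle\,d\Lambda'=\int\langle R(u,\cdot),\gamma_1\otimes\dots\otimes\gamma_k\rangle\,d\Lambda^k\tag{22}$$

whenever $R=\chi\otimes r_1\otimes\dots\otimes r_k$. As functions of $R$, both sides are Radon measures on $U\times\overline\Omega^k$. So (22) holds for every bounded Borel function $R$ with compact support.

Every point of the support of $\Lambda'$ is a limit of points $(u_h,(i_l,g_{i_l})_l)$ with $i_l\in I_0(u_h)$. Thus each of its pairs $(x_l,\gamma_l)$ is described by Lemma 3.3. Take for $R$ the product of $\chi(u)\ge0$ and the indicator of $C(u)$ in the $l$th space variable. The right-hand side of (22) is then zero. Hence $\gamma_l(C(u))=0$ for $\Lambda'$-almost all points, and there is no Dirac part. In other words, $x_l\in\Gamma(u)$ and $\gamma_l=\kappa_{u,x_l}$ almost everywhere.

Next let $z_1,\dots,z_k\in C_c^\infty(\Omega)$. Put $r_l(u,\cdot)=-\Delta(z_lT_u)$ in $N(u)$, and zero elsewhere. These Borel functions are bounded locally uniformly in $u$, and (14) gives

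$$\langle r_l(u,\cdot),\kappa_{u,s}\rangle=z_l(s).$$

Insert their tensor product, multiplied by $\chi(u)$, into (22). We find that $\chi(u)\prod z_l(x_l)$ has the same integral with respect to $\Lambda'$ and $\Lambda^k$. So the two measures have the same marginal in $(u,x_1,\dots,x_k)$. Under both, $\gamma_l=\kappa_{u,x_l}$. Therefore $\Lambda'=\Lambda^k$.

*Step 3: decoupling.* By (13), the marginal of $\Lambda_h^k$ in $u$ is

$$\mu_h=[L]\,|Z(\mathbf 1)|\,\mathcal H^{m-k}\quad\text{on }U\cap\Sigma_h^k .$$

Consider the compact set of points with $u\in Q$ and $x_l=x_{l'}$ for some $l\ne l'$. It is $\Lambda^k$-null, since $[B]=0$ there. Hence its $\Lambda_h^k$-measure tends to zero. It contains all tuples over $Q$ with a repeated index, and so

$$\int_Q\vartheta\,d\mu_h\to0 .\tag{23}$$

*Step 4: the given cost.* First let $\varphi$ be independent of $v$. By (12), the integral on the left of (20) equals

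$$\int\varphi(u,I_0(u))\,\big|\det(\mathrm D^2J_I|\ker L)\big|\,\frac{|Z(q)|}{|Z(\mathbf 1)|}\,d\mu_h .\tag{24}$$

Let $L_\gamma$ be the matrix with the rows $\langle\mathbf f,\gamma_l\rangle^{\mathrm T}$. If it has rank $k$, put

$$\Phi=\varphi(u,x_1,\dots,x_k)\,\big|\det(H_0(u)|\ker L_\gamma)\big|\prod_{l=1}^k\big|\langle j_y(\cdot,u,y(u)),\gamma_l\rangle\big| ,$$

and put $\Phi=0$ otherwise. This function is symmetric and vanishes on tuples with a repeated index. Hence

$$\int\Phi\,d\Lambda_h^k=\int(1-\vartheta)\,\Phi\big(u,(i,g_i)_{i\in I_0(u)}\big)\,d\mu_h .\tag{25}$$

The $g_i$ are probability measures, so (18) shows that $q$ is bounded on $Q$ and that $q_i-\langle j_y(\cdot,u,y(u)),g_i\rangle\to0$ uniformly. By (18), (23) and Lemma 2.1, the integrands in (24) and (25) are uniformly bounded, and their difference tends to zero in $\mu_h$-measure. Since $\mu_h(Q)$ is bounded, (24) and (25) differ by $o(1)$.

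The function $\Phi$ is bounded, has compact support, and is continuous where $L_\gamma$ has rank $k$. By (14),

$$\langle\mathbf f,\kappa_{u,s}\rangle=b(s)/\beta(s),\qquad\langle j_y,\kappa_{u,s}\rangle=\lambda(s)\omega(s)/\beta(s).$$

Thus $\Lambda^k$-almost everywhere $L_\gamma$ has rank $k$ and $\ker L_\gamma=\ker B$. Step 2 now gives $\int\Phi\,d\Lambda_h^k\to\int\Phi\,d\Lambda^k$, and the last integral is the right-hand side of (20).

If $\varphi$ depends on $v$, then (18) allows us to replace $v$ by $\mathrm DJ(u)$ with a uniformly small error in each term. The integrated number of terms with $u\in Q$ is bounded by the case just proved, so (20) follows again.

For local minimizers we repeat this step with $Z^+$, $\det^+$ and positive parts, using the second limit in Lemma 2.1. □

We now specialize to a neighbourhood of a nondegenerate minimizer. We suppose:

(26) $W$ is an open ball with $\overline W\subset U$; on $\overline W$ the matrix $H$ is positive definite and $H_0$ is positive semidefinite; $v$ is a random vector whose density is continuous and has compact support in $\mathrm DJ(W)$.

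Then $(\mathscr P^v)$ has exactly one stationary point $u^*(v)$ in $W$, and it is the minimizer over $\overline W$. Below, $\Gamma,b,\omega,H,H_0,H_\pm$ are evaluated at $u^*(v)$.

**Theorem 4.2.** Let (1)–(3) and (26) hold. For all continuous functions $z$ on $\overline\Omega$ and $\chi$ on $\mathbb R^m$,

$$\mathbb E\Big[\chi(v)\sum_{u\in W\cap\mathrm{Min}_h(v)}\ \prod_{i\in I_0(u)}z(i)\Big]\to\mathbb E\Big[\chi(v)\,\frac{\det\big(H_0+\int_\Gamma z\,\omega^+bb^{\mathrm T}ds\big)}{\det H}\Big].\tag{27}$$

The same holds with $\mathrm{St}_h$ and $|\omega|$ in place of $\mathrm{Min}_h$ and $\omega^+$. In particular, the expected numbers of local minimizers and of stationary points in $W$ tend to the expectations of the two ratios in (8). Either limit equals one if and only if $H_-=0$ almost surely.

*Proof.* By (18), all points of $W\cap\mathrm{St}_h(v)$ approach $u^*(v)$, uniformly for $v$ in the support of the density $\varrho$. For small $h$ they therefore lie in a fixed compact subset of $W$ which also contains all the points $u^*(v)$. Let $\chi_0\in C_c(W)$ equal one on this set.

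Apply Theorem 4.1 to $\varphi=\varrho(v)\chi(v)\chi_0(u)\prod z(s_l)$. As $H_0$ is positive semidefinite, both $|\det|$ and $\det^+$ equal $\det$. Summing over $k$ by means of (19) and substituting $v=\mathrm DJ(u)$, we obtain (27) and its counterpart for $\mathrm{St}_h$.

For $z=\chi=1$, formula (7) gives (8). Finally, since $H$ is positive definite, adding a nonzero positive semidefinite matrix strictly increases its determinant. □

Recall that a point process is determinantal with the kernel $\mathcal K$ with respect to a given measure if its correlation functions are $\det(\mathcal K(s_l,s_{l'}))_{l,l'}$. A symmetric kernel of finite rank with eigenvalues in $[0,1]$ defines such a process. The expectation of $\prod z(s)$ over its points is $\det(\mathrm{Id}-(1-z)\mathcal K)$; see [9].

**Theorem 4.3.** Let (1)–(3) and (26) hold, and let $\omega\ge0$ on $\Gamma(u)$ for all $u\in W$. With probability tending to one, $J_h-\langle v,\cdot\rangle$ has exactly one stationary point $u_h^*$ in $W$, and it is the minimizer over $\overline W$. The pair $(v,I_0(u_h^*))$ converges in law to $(v,\Xi)$. Given $v$, the process $\Xi$ is determinantal on $\Gamma$ with the kernel

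$$\mathcal K(s,s')=b(s)^{\mathrm T}H^{-1}b(s')\qquad\text{with respect to }\omega\,ds .$$

Given $v$, the number of its points is distributed as a sum of $m$ independent Bernoulli variables whose means are the eigenvalues of $\mathrm{Id}-H^{-1}H_0$. In particular,

$$\mathbb P\big(I_0(u_h^*)=\emptyset\big)\to\mathbb E\,\frac{\det H_0}{\det H}.$$

*Proof.* Since $J_h\to J$ uniformly on $\overline W$, for small $h$ and all $v$ in the support of the density the minimizers over $\overline W$ lie in $W$. Hence $n_h=\operatorname{card}(W\cap\mathrm{St}_h(v))\ge1$. We have $H_-=0$, so Theorem 4.2 gives $\mathbb E(n_h-1)\to0$. This proves the first assertion. On the exceptional event, let $u_h^*$ be any measurably chosen minimizer over $\overline W$.

For $0\le z\le1$, the sum in (27) differs from the term with $u=u_h^*$ by at most $n_h-1$. The ratio on the right of (27) equals

$$\det\Big(\mathrm{Id}-H^{-1}\int_\Gamma(1-z)\,\omega\,bb^{\mathrm T}ds\Big)=\det\big(\mathrm{Id}-(1-z)\mathcal K\big).$$

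The nonzero eigenvalues of $\mathcal K$ are those of $H^{-1}H_+=\mathrm{Id}-H^{-1}H_0$. They lie in $[0,1]$, because $H_0$ and $H_+$ are positive semidefinite. Thus $\Xi$ exists, and (27) is the convergence of the Laplace functionals with an arbitrary continuous weight $\chi(v)$. This implies the joint convergence in law.

For constant $z$ the determinant is the product of the generating functions of the stated Bernoulli variables. The choice $z=0$ gives the last formula. □

**Remark 4.1.** The condition $\omega\ge0$ holds whenever $j_y\ge0$ along the states, for example for a tracking functional whose target lies below the obstacle. The semi-active nodes counted above are true kinks. Indeed, by (12), for almost every $v$ each stationary point has $|Z(q)|>0$. The dimension of $\partial J_h(u)$ there is then exactly $\operatorname{card}I_0(u)$. So the generalized gradient at the minimizer shrinks to a point by (18), while its dimension has the limit law of Theorem 4.3.

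**Remark 4.2.** The effects can be large. Suppose that the components of $b$ are linearly independent on $\Gamma(u_0)$ for some $u_0\in U$. After a linear change of the controls, the Hessian of $\int y(u)$ at $u_0$ is the identity. Take

$$J(u)=\tfrac12|u|^2+\tau\int_\Omega y(u),\qquad\tau>-1,$$

so that $H(u_0)=(1+\tau)\mathrm{Id}$. Let first $h\to0$, and then let the law of $v$ concentrate at $\mathrm DJ(u_0)$. For $\tau>0$ the number of semi-active nodes becomes binomial with the parameters $m$ and $\tau/(1+\tau)$. For $\tau=-\frac12$ the expected numbers of local minimizers and of stationary points tend to $2^m$ and $3^m$, although the continuous cost is strongly convex near $u_0$. All these points approach the continuous minimizer, so they affect uniqueness and not the convergence of the discretization.

**Remark 4.3.** If $H_-\ne0$, we have determined expectations only. We do not obtain the law of the number of local minimizers, nor the law of $I_0$ at the best of them. The proof uses the maximum principle and the affine dependence of the load on the control. It does not cover elasticity systems, controls in the coefficients, or free boundaries with singular points.
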